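# Dimension-Free Samplewise Evaluated CMI, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the evaluated conditional mutual information (e-CMI) of an accurate classifier can be, when it is measured on $m$ of the $n$ pairs in the supersample. For a class of dimension $d$, known guarantees give a samplewise ($m=1$) e-CMI of order $d/n$ at best. We show that the dimension can be removed. Every classification algorithm has a cross-fitted version whose samplewise e-CMI is below $3/n$ for all data distributions. Applied to empirical risk minimization, this construction retains the minimax rate $\sqrt{d/n}$, provided that two independent inputs coincide with probability $O(1/n)$. We also prove matching lower bounds for all learners, including improper and randomized ones. At the minimax rate, the optimal e-CMI on $m$ pairs has order $m\min\{m,d\}/n$. It jumps to order $md/n$ once the collision probability exceeds a constant multiple of $1/n$. For a basic class of dimension $d$, these orders are exact and extend to coarser accuracies. For halfspaces and many other classes, the first is exact when $m\le d$, and both hold up to a logarithm in general.

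## 1 Introduction

Information-theoretic generalization bounds control the gap between population loss and training loss through the information that a learner reveals about its data [1, 2]. Steinke and Zakynthinou [3] draw the training set from a supersample of $n$ pairs and measure the information revealed about this draw. When only the losses are observed, this is the evaluated conditional mutual information (e-CMI). The bounds become tighter when the information is measured on a few pairs at a time [4, 5]. Hellström and Durisi [6] derived a family of bounds from the e-CMI of a random subset of $m$ pairs. Their average bounds use $m=1$, their squared bound allows any $m$, and their high-probability bounds use $m=n$. Further refinements appear in [7].

The expressiveness of such bounds is usually tested on classes of finite dimension $d$. For learners that output a member of the class, the full e-CMI is $O(d\log n)$ [5, 8]. The multiclass version in [6, Thm. 8 and Cor. 1] gives the generalization bound
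$$\sqrt{\frac{2d}{n}\log\left(\binom N2\frac{2en}{d}\right)}\tag{1}$$
for $N$ labels and Natarajan dimension $d$. Recently, Hanneke and Wang [9] obtained e-CMI $O(d)$ for realizable binary classification. These results control the samplewise e-CMI by dividing the full e-CMI by $n$, and so they cannot go below $d/n$.

In the other direction, accuracy forces large CMI in stochastic convex optimization [10]. Yueksel [11] proved such a result for the loss differences of proper linear predictors. Harutyunyan et al. [12] separated samplewise from full-sample information, using an algorithm that is not required to learn. None of these works identifies the samplewise e-CMI that accurate classification requires.

**Contributions.** We answer this question, together with its counterpart for each subset size. Specifically, we give

i) two constructions that reduce the e-CMI on $m$ pairs to $O(m^2/n)$ for an arbitrary classification algorithm (Theorems 1 and 2), and that preserve the minimax rate when repeated inputs are rare (Theorem 3);

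ii) a lower bound for every learner and every $m$ (Theorem 4), and one for the disintegrated bounds of [6] (Theorem 5);

iii) a lower bound showing that repeated inputs, or properness, bring the dimension back (Theorem 6).

Together, these determine the optimal e-CMI as a function of the dimension, sample size, subset size, accuracy, and collision probability (Theorem 7). In particular, for a suitable learner, the square-root bound of [6] improves from (1) to $2.4/\sqrt n$. For halfspaces, no learner with the minimax rate improves on this order.

The constructions build on familiar ideas: cross-fitting [13], out-of-bag prediction [14], and independent randomization of each prediction [15]. The closest precedent is the Split-AI defense of Tang et al. [16]. It answers a query using models that were not trained on the queried point, and provably defeats membership attacks that query only that point. The e-CMI also observes other points, whose predictions depend on the one in question. The resulting information cannot be zero, and we find its order. Our lower bounds use fingerprinting [17], as do [10, 11]. Since an improper learner can hide the effect of an example on its own loss, we track its effect on the losses of test examples.

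### Preliminaries and Notation

Logarithms are natural, and $\asymp$ denotes equality up to universal constant factors. We write $H^2(P,Q)=\sum_v(\sqrt{P(v)}-\sqrt{Q(v)})^2$ for the squared Hellinger distance. The disintegrated mutual information given $O$ is $I^O(\cdot\,;\cdot)$, and its mean is $I(\cdot\,;\cdot\mid O)$.

The input space $\mathcal X$ is countable and the label space is finite. Unless stated otherwise, $\ell(f,(x,y))=1\{f(x)\ne y\}$. The *collision probability* of a data distribution $\mathcal D$ is
$$\kappa(\mathcal D)=\sum_x\mathcal D(X=x)^2,$$
and $\mathcal P_\kappa$ is the set of distributions with $\kappa(\mathcal D)\le\kappa$.

**CMI setting.** Let $n\ge2$. The supersample $\tilde Z$ is an $n\times2$ array of independent draws from $\mathcal D$. Independently of it, $S$ is uniform on $\{0,1\}^n$. The training examples are $Z_i=(X_i,Y_i)=\tilde Z_{i,S_i}$, and the test examples are $Z_i'=(X'_i,Y'_i)=\tilde Z_{i,1-S_i}$. A learner $\mathcal A$ maps the training examples and an independent seed $R$ to a classifier $f$. Its average training and population losses are $\hat L$ and $L_{\mathcal D}$.

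Let $\lambda=\ell(f,\tilde Z)$ be the array of losses, and let $U$ list $m$ indices drawn uniformly without replacement. We study
$$I_m=I(\lambda_U;S_U\mid\tilde Z,U),\qquad \Gamma=\frac1n\sum_{i=1}^n\mathbb E\sqrt{2I^{\tilde Z}(\lambda_i;S_i)}.$$
We write $I_m^R$ and $\Gamma^R$ for the versions that also condition on $R$. Independence gives $I_m\le I_m^R$ and $I_m\ge mI_1$. By [6, Thms. 1 and 2],
$$|L_{\mathcal D}-\hat L|\le\Gamma\le\sqrt{2I_1},\qquad |L_{\mathcal D}-\hat L|\le\Gamma^R\le\sqrt{2I_1^R},\tag{2}$$
and the mean squared generalization gap is at most
$$\frac8m(I_m+2).\tag{3}$$
The high-probability bounds of [6, Thm. 7] involve a KL divergence whose mean is $I_n$.

A learner is *$(\varepsilon,\kappa)$-accurate* for a class $\mathcal F$ if $L_{\mathcal D}\le\inf_{g\in\mathcal F}\mathbb E_{\mathcal D}\,\ell(g,Z)+\varepsilon$ for all $\mathcal D\in\mathcal P_\kappa$. Its output need not belong to $\mathcal F$.

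## 2 Dimension-Free Upper Bounds

Fix a base learner $\mathcal B$ that accepts samples of any size. Let $L_{\mathcal D}(\mathcal B,\rho)$ be its average population loss when each of the $n$ training examples is kept independently with probability $\rho$. All proofs are in Appendix A.

### 2.1 Cross-Fitting on the Input Space

Draw independent fair bits $\sigma(x)$ for $x\in\mathcal X$ and $t_1,\dots,t_n$. For $b\in\{0,1\}$, let $f_b$ be the output of $\mathcal B$ on the examples $Z_j$ with $t_j=\sigma(X_j)=b$. The *cross-fitted version* of $\mathcal B$ outputs
$$f(x)=f_{1-\sigma(x)}(x).$$
Thus, each model is trained on one half of the input space and used on the other half.

**Theorem 1 (Cross-fitting bound).** *Let $\ell(f,(x,y))\in[0,1]$ be any function of $f(x)$ and $y$. Let $\Pi(k)$ be the largest number of loss vectors that outputs of $\mathcal B$ can induce on $k$ examples. For every $\mathcal D$ and $m$, the cross-fitted version of $\mathcal B$ satisfies*
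$$I_m\le I_m^R\le\frac{2m}{n}\log\Pi(2m),\qquad |L_{\mathcal D}-L_{\mathcal D}(\mathcal B,1/4)|\le n^2\kappa(\mathcal D).$$
*In particular, for the zero-one loss, $I_m^R\le(4\log2)\,m^2/n$ and $\Gamma,\Gamma^R\le2.4/\sqrt n$.*

The growth function is evaluated at $2m$, whereas the argument of [6] evaluates it at $2n$. If the outputs of $\mathcal B$ have Natarajan dimension $d<2m$, then $\log\Pi(2m)\le d\log(\binom N2 2em/d)$ by [18]. For $m=1$, no assumption on $\mathcal B$ is needed.

### 2.2 Out-of-Bag Prediction

Each cross-fitted model sees about a quarter of the data. The next construction allows any fraction $\rho\in(0,1)$.

Independently for each input $x$, keep each training example with probability $\rho$, and discard those with input $x$. Run $\mathcal B$ on the remaining examples, in random order and with a fresh seed, and let $f(x)$ be its prediction at $x$. We call this the *out-of-bag version* of $\mathcal B$, and we set $\tau=\rho/(1-\rho)$.

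The analysis uses a Hellinger form of the stability inequality for bagging due to Soloff, Barber, and Willett [19].

**Lemma 1.** *Let $t_1,\dots,t_n$ be independent $\mathrm{Bern}(\rho)$ variables, and let $V$ be a random variable with at most $k+1$ values. Let $P$ be the law of $V$, and $P^{-j}$ its law given $t_j=0$. Then $\sum_jH^2(P,P^{-j})\le\tau k$.*

**Theorem 2 (Out-of-bag bound).** *For every $\mathcal D$ and $m$, the out-of-bag version of $\mathcal B$ satisfies*
$$I_m\le\frac{8\tau m^2}{n},\qquad |L_{\mathcal D}-L_{\mathcal D}(\mathcal B,\rho)|\le\rho n\,\kappa(\mathcal D).$$

Hence, discarding any fixed fraction of the data suffices for a samplewise e-CMI of order $1/n$. Small values of $\rho$ will give the optimal tradeoff between information and accuracy.

### 2.3 Recovering the Minimax Rate

For empirical risk minimization (ERM), a much weaker condition on $\kappa(\mathcal D)$ suffices. Fix an ERM rule that ignores the order of the sample. Let *halved ERM* be the learner that draws fair bits $\sigma(x)$ and applies this rule to the examples with $\sigma(x)=1$.

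**Theorem 3 (Accuracy).** *Suppose that the loss class of $\mathcal F$ has VC dimension $d\ge1$. Let $\mathcal A$ be either cross-fitted ERM, in which case we set $\rho=1/2$, or the out-of-bag version of halved ERM with $\rho\le1/2$. There is a universal constant $C_1$ with the following properties.*

*On every training set, the training loss averaged over $R$ exceeds its minimum over $\mathcal F$ by at most $C_1(\sqrt{d\hat\kappa}+\sqrt{d/(\rho n)})$, where $\hat\kappa$ is the collision probability of the empirical distribution. Moreover, for every $\mathcal D$,*
$$L_{\mathcal D}\le\inf_{g\in\mathcal F}\mathbb E_{\mathcal D}\,\ell(g,Z)+C_1\left(\sqrt{d\,\kappa(\mathcal D)}+\sqrt{\frac d{\rho n}}\right).\tag{4}$$

For binary classes, $d$ is the VC dimension of $\mathcal F$. For $N$ labels, it is at most $O(\log N)$ times the Natarajan dimension [20]. We deduce (4) from the training guarantee and (2), so the e-CMI bound itself certifies the rate.

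## 3 Lower Bounds

From now on, the labels are $\pm1$. A class of VC dimension $d$ may be trivial to learn when all inputs have small probability, so the lower bounds need a mild condition. We call $\mathcal F$ *thick of dimension $d$* if it has VC dimension $d$ and there are $d$ disjoint infinite *cells* in $\mathcal X$ on which it realizes all $2^d$ cellwise constant labelings. Examples are:

- homogeneous halfspaces on $\mathbb Z^d$, with the positive coordinate axes as cells;
- any class of VC dimension $d$, once each input carries an integer identifier that the class ignores;
- the *partition class* $\mathcal F_d$ of all functions that are constant on each of $d$ infinite cells partitioning $\mathcal X$.

### 3.1 Main Lemma

We use the following standard consequence of the Donsker–Varadhan formula. Closely related inequalities appear in [3, 11].

**Lemma 2.** *Let $(S_j)_{j\in u}$ be independent fair bits that are independent of $O$. Let $V$ be any random variable, and let $w_j=w_j(V,O)$ be bounded. Then*
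$$\Big(\mathbb E\sum_{j\in u}(-1)^{S_j}w_j\Big)^2\le2\,I(V;S_u\mid O)\;\mathbb E\sum_{j\in u}w_j^2.\tag{5}$$
*If $|w_i|\le b$, then also*
$$\mathbb E(-1)^{S_i}w_i\le b\,\mathbb E\sqrt{2I^O(V;S_i)}.\tag{6}$$

Taking $w_i$ to be a loss difference recovers (2). That choice measures the generalization gap, which the constructions of Section 2 are designed to suppress. We instead correlate the label of one example with the prediction on another.

### 3.2 Rare Collisions

**Theorem 4 (Lower bound for every subset size).** *Let $\mathcal F$ be thick of dimension $d$, let $0<\varepsilon\le1/12$, and let $\kappa>0$. For every $(\varepsilon,\kappa)$-accurate learner and every $m$, some $\mathcal D\in\mathcal P_\kappa$ has*
$$I_m\ge10^{-6}\,\frac{d}{\varepsilon^2n^2}\;m\min\{m,d\}.$$

The disintegrated bounds in (2) can be smaller than $\sqrt{2I_1}$, so they require a separate argument.

**Theorem 5 (Lower bound for the disintegrated bounds).** *Let $\mathcal F$ be the class of homogeneous halfspaces on $\mathbb Z^d$, let $0<\varepsilon\le1/12$, and let $\kappa>0$. For every $(\varepsilon,\kappa)$-accurate learner, some $\mathcal D\in\mathcal P_\kappa$ has*
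$$\Gamma\ge10^{-5}\,\frac{d}{\varepsilon^2n^{3/2}}.$$
*The same holds for $\Gamma^R$.*

At $\varepsilon=K\sqrt{d/n}$, the right-hand side is $10^{-5}/(K^2\sqrt n)$. This matches Theorem 1 for every fixed $K$.

### 3.3 Frequent Collisions and Proper Learners

The guarantee (4) gives accuracy $\varepsilon$ only when $\kappa$ is at most of order $\varepsilon^2/d$, and it uses improper learners. Both restrictions are necessary.

**Theorem 6 (Dimension-dependent lower bound).** *Let $\mathcal F$ be thick of dimension $d$, let $0<\varepsilon\le1/12$, and let $\mathcal A$ be $(\varepsilon,\kappa)$-accurate. Assume that either*

*(a) $\kappa\ge288\,\varepsilon^2/d$, or*

*(b) $\kappa>0$ and the outputs of $\mathcal A$ are constant on each cell.*

*Then, for every $m$,*
$$\sup_{\mathcal D\in\mathcal P_\kappa}I_m\ge10^{-5}\,\frac{d}{\varepsilon^2n^2}\;md,\qquad \sup_{\mathcal D\in\mathcal P_\kappa}\Gamma\ge\frac{d}{288\,\varepsilon n}.$$
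*The second inequality also holds for $\Gamma^R$.*

Condition (b) covers all proper learners for $\mathcal F_d$ and for classes with an ignored identifier.

## 4 The Optimal e-CMI of a Class

We now combine the two directions. Let
$$I_m^*(\mathcal F,\varepsilon,\kappa)=\inf_{\mathcal A}\ \sup_{\mathcal D\in\mathcal P_\kappa}I_m,$$
where the infimum is over all $(\varepsilon,\kappa)$-accurate learners.

**Theorem 7 (Optimal e-CMI).** *There is a universal constant $K_0$ such that, for $K_0\sqrt{d/n}\le\varepsilon\le1/12$ and $1\le m\le n$,*
$$I_m^*(\mathcal F_d,\varepsilon,\kappa)\asymp\frac{d}{\varepsilon^2n^2}\times\begin{cases}m\min\{m,d\},&0<\kappa\le\varepsilon^2/(K_0^2d),\\[2pt] md,&\kappa\ge288\,\varepsilon^2/d.\end{cases}$$
*For $m\le d$, the first case holds for every thick class of dimension $d$.*

Thus, changing the collision probability by a constant factor changes the optimal samplewise e-CMI by a factor of order $d$.

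At $\varepsilon=K\sqrt{d/n}$ with fixed $K\ge K_0$, the remaining cases extend to every thick class up to a logarithm. In the first case, cross-fitted ERM is within a factor $O(\log(2em/d))$ of Theorem 4 for all $m>d$ simultaneously. In the second case, ordinary ERM is within a factor $O(\log(2en/d))$ of Theorem 6, by [6, Thm. 8] and inequality (7) below.

## 5 Consequences for the Existing Bounds

Theorem 7 gives the best value that each bound can take over learners with the minimax rate. The table lists these orders for $\mathcal F_d$, with $\varepsilon=K\sqrt{d/n}\le1/12$ for a fixed $K\ge K_0$, in the worst case over $\mathcal P_\kappa$.

| Quantity | $\kappa\le1/n$ | $\kappa\ge288K^2/n$ |
|---|---|---|
| Square-root bound $\sqrt{2I_1}$ | $1/\sqrt n$ | $\sqrt{d/n}$ |
| Squared bound (3), with the best $m$ | $\min\{d/n,\,1/\sqrt n\}$ | $d/n$ |
| Mean KL term $I_n$ in the high-probability bounds | $d$ | $d$ |

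For rare collisions, the second row follows by minimizing $\min\{m,d\}/n+1/m$. When $d\gg\sqrt n$, the best subset size is therefore of order $\sqrt n$.

The first and third rows show that the step $I_1\le I_n/n$, which leads to (1), can lose a factor of order $d$. This remains so even if the learner is optimized separately for the two quantities.

The constants in Section 2 are moderate. For $n=50{,}000$, the square-root bound of any cross-fitted classifier is below $0.011$, whatever the size of the model. For the out-of-bag version with $\rho=0.9$, it is below $0.054$.

## 6 Discussion and Limitations

A small samplewise e-CMI does not indicate that a learning problem is simple. When repeated inputs are sufficiently rare, any classifier can be given a samplewise e-CMI of order $1/n$ at the price of a fixed fraction of the data. Its training loss then becomes a cross-validation estimate, and the dimension appears in that term. The full e-CMI of a learner with the minimax rate, in contrast, must reflect the dimension.

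Our learners generally do not interpolate, and the out-of-bag version runs the base learner once for each prediction. The lower bounds concern agnostic binary classification. For general thick classes, we do not remove the logarithmic gaps noted in Section 4, and at coarser accuracies we settle only the case of rare collisions and $m\le d$. For the disintegrated bounds under rare collisions, our matching lower bound covers halfspaces at the minimax rate.

## A Deferred Proofs

### A.1 Proofs for Section 2

Han's inequality [21] states that the average entropy of $m$ out of $n$ discrete variables is at least $m/n$ times their joint entropy. Apply it to $S$ given $(V,O)$, where $O$ is independent of $S$, and $U$ is independent of $(V,O,S)$. This gives
$$I(V;S_U\mid O,U)\le\frac mn\,I(V;S\mid O).\tag{7}$$

**Proof of Theorem 1.** Fix the value of $R$, which includes $\sigma$, $t$, and the seeds of $\mathcal B$. Let $\lambda^b$ consist of the entries of $\lambda_U$ whose input has $\sigma(x)\ne b$. These are the losses incurred by $f_b$. Given $(\tilde Z,U)$, the vector $\lambda^b$ is a function of $(S_j)_{j:t_j=b}$. The two groups of bits are independent, so
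$$I(\lambda_U;S_U\mid\tilde Z,U)=\sum_{b=0}^1I(\lambda^b;S_U\mid\tilde Z,U).$$

Fix $b$. We may assume that $\mathcal D(\sigma(X)\ne b)>0$, since otherwise $\lambda^b$ is empty. Let $\tilde Z^b$ be the supersample with each entry satisfying $\sigma(x)\ne b$ replaced by a blank. Then $f_b$ is a function of $(\tilde Z^b,S)$. Given $(\tilde Z^b,U,S)$, the hidden entries are independent draws from $\mathcal D'=\mathcal D(\cdot\mid\sigma(X)\ne b)$.

We may therefore generate $\tilde Z$ as follows. Draw $W\sim(\mathcal D')^{2m}$ independently of $(\tilde Z^b,U,S)$. Fill the blanks in the rows $U$ with an initial segment of $W$, and fill the other blanks with further independent draws.

Let $V=\ell(f_b,W)$, so that $\lambda^b$ is an initial segment of $V$. Neither the unused entries of $W$ nor the other filled blanks affect the conditional law of $(\lambda^b,S)$. Hence
$$I(\lambda^b;S_U\mid\tilde Z,U)=I(\lambda^b;S_U\mid\tilde Z^b,W,U)\le I(V;S_U\mid\tilde Z^b,W,U).$$
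Now $U$ is independent of $(V,\tilde Z^b,W,S)$, and $V$ takes at most $\Pi(2m)$ values given $W$. By (7), the last term is at most $(m/n)\log\Pi(2m)$. Summing over $b$ and averaging over $R$ proves the information bound. For the zero-one loss, we use $\Pi(2m)\le4^m$ and $\sqrt{8\log2}<2.4$.

Finally, the training inputs and one test input are all distinct with probability at least $1-\binom{n+1}2\kappa(\mathcal D)\ge1-n^2\kappa(\mathcal D)$. For such data, each training example reaches the model used at the test input independently with probability $1/4$. The conditional expected losses defining $L_{\mathcal D}$ and $L_{\mathcal D}(\mathcal B,1/4)$ then coincide. ∎

**Proof of Lemma 1.** The variables $(t_j-\rho)/\sqrt{\rho(1-\rho)}$ are centered and orthonormal, and
$$\mathbb E[1\{V=v\}(t_j-\rho)]=(1-\rho)(P(v)-P^{-j}(v)).$$
Bessel's inequality gives $\sum_j(P(v)-P^{-j}(v))^2\le\tau P(v)(1-P(v))$. Values with $P(v)=0$ also have $P^{-j}(v)=0$. For the others, we use $(\sqrt p-\sqrt q)^2\le(p-q)^2/p$. The claim follows from $\sum_v(1-P(v))\le k$. ∎

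The next lemma converts this stability into a bound on the e-CMI.

**Lemma 3.** *Fix a set $u$ of rows. Suppose that, given $\tilde Z$, the array $\lambda_u$ is a function of finitely many finite-valued variables $V_a$. Suppose that these are independent given $(\tilde Z,S)$, with laws $P_a$. Let $P_a^{-i}$ be laws that depend only on $(\tilde Z,S_{-i})$. Then*
$$I(\lambda_u;S_u\mid\tilde Z)\le4\sum_{i\in u}\mathbb E\sum_aH^2(P_a,P_a^{-i}).$$

*Proof.* Write $V=(V_a)_a$. By data processing, the chain rule, and independence of the bits, the left-hand side is at most $\sum_{i\in u}I(V;S_i\mid\tilde Z,S_{-i})$.

Fix $(\tilde Z,S_{-i})$, and let $Q_s$ be the law of $V$ when $S_i=s$. Bounding KL divergence by $\chi^2$ divergence, the information between $V$ and $S_i$ is at most
$$\frac12\sum_v\frac{(Q_0(v)-Q_1(v))^2}{Q_0(v)+Q_1(v)}\le H^2(Q_0,Q_1)\le2\sum_{s=0}^1H^2\Big(Q_s,\bigotimes_aP_a^{-i}\Big).$$
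Since $H^2$ is subadditive over products and $S_i$ is fair, the claim follows. ∎

**Proof of Theorem 2.** Fix $U=u$. For each $x$, let $\mathcal Y_x$ be the set of labels that appear with input $x$ in the rows $u$. Set $V_x=f(x)$ if $f(x)\in\mathcal Y_x$, and $V_x=\star$ otherwise. The $V_x$ with $\mathcal Y_x\ne\emptyset$ satisfy the assumptions of Lemma 3. Let $P_x^{-j}$ be the law of $V_x$ given the data and given that example $j$ is not kept.

Put $J_x=\{j:X_j\ne x\}$. For $j\notin J_x$, we have $P_x^{-j}=P_x$. By Lemma 1,
$$\sum_{j\in J_x}H^2(P_x,P_x^{-j})\le\tau|\mathcal Y_x|.$$
Condition on the positions at which $x$ occurs among the training and test examples, and on the labels at these positions. This fixes $J_x$ and $\mathcal Y_x$, while the examples $(Z_j)_{j\in J_x}$ remain i.i.d. Since $\mathcal B$ receives them in random order, all terms in the sum have the same conditional mean. Therefore, with $0/0=0$,
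$$\mathbb E\sum_xH^2(P_x,P_x^{-i})\le\tau\,\mathbb E\sum_x|\mathcal Y_x|\frac{1\{i\in J_x\}}{|J_x|}\le\tau\sum_{j\in u}\mathbb E\left[\frac{1\{X_i\ne X'_j\}}{|J_{X'_j}|}+\frac{1\{X_i\ne X_j\}}{|J_{X_j}|}\right].$$
Each fraction sums to at most one over $i=1,\dots,n$. By symmetry, the first has mean at most $1/n$. The second vanishes for $i=j$ and otherwise has mean at most $1/(n-1)$. For $i\in u$, the right-hand side is thus at most
$$\tau\left(\frac mn+\frac{m-1}{n-1}\right)\le\frac{2\tau m}n.$$
Lemma 3 gives $I_m\le8\tau m^2/n$.

For the loss, discarding the copies of a test input matters only if one of them was kept. This has probability at most $\rho n\,\kappa(\mathcal D)$. ∎

**Proof of Theorem 3.** We use a standard bound. For a class $\mathcal G$ of $\{0,1\}$-valued functions with VC dimension $d\ge1$, points $z_j$, real weights $a_j$, and independent uniform signs $\eta_j$,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_j\eta_ja_jg(z_j)\Big|\le C_0\sqrt{d\sum_ja_j^2},\tag{8}$$
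where $C_0$ is universal. This is Dudley's inequality combined with the VC covering bound [22, Ch. 8], applied to the probability measure with weights proportional to $a_j^2$.

Fix a training set $z_j=(x_j,y_j)$, and let $L(g)$ be the training loss of $g$. Draw fair bits $\sigma(x)$ and $\mathrm{Bern}(\rho)$ variables $t_j$, all independent. Define
$$L^b(g)=\frac2n\sum_j1\{\sigma(x_j)=b\}\,\ell(g,z_j),\qquad \tilde L(g)=\frac2{\rho n}\sum_jt_j\sigma(x_j)\,\ell(g,z_j).$$
Let $\hat g$ be the ERM on the examples with $t_j\sigma(x_j)=1$, so that it minimizes $\tilde L$. For both learners, $f(x)$ has the law of $\hat g(x)$ given $\sigma(x)=0$. Their expected training loss is therefore $\mathbb EL^0(\hat g)$.

Let $\Delta=\sup_g|L^1(g)-L(g)|=\sup_g|L^0(g)-L(g)|$. If $x$ occurs $n_x$ times, then
$$L^1(g)-L(g)=\sum_x(2\sigma(x)-1)\frac{n_x}n\,\mathbb E\,\ell(g,(x,y_x)),$$
where $y_x$ is the label of a uniformly chosen occurrence of $x$. Jensen's inequality and (8) give $\mathbb E\Delta\le C_0\sqrt{d\hat\kappa}$.

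Let $\Delta'=\sup_g|\tilde L(g)-L^1(g)|$. Given $\sigma$, the mean of $\tilde L$ is $L^1$. Symmetrization and (8) give
$$\mathbb E\Delta'\le\frac{4C_0}{\rho n}\sqrt{\frac{d\rho n}2}\le3C_0\sqrt{\frac d{\rho n}}.$$
If $g^*$ minimizes $L$, then $L^0(\hat g)\le L^1(g^*)+2\Delta+2\Delta'$ and $\mathbb EL^1(g^*)=L(g^*)$. The excess training loss is thus at most $2C_0\sqrt{d\hat\kappa}+6C_0\sqrt{d/(\rho n)}$.

Now average over the training set. We have $\mathbb E\hat\kappa\le\kappa(\mathcal D)+1/n$ and $\mathbb EL(g^*)\le\inf_g\mathbb E_{\mathcal D}\,\ell(g,Z)$. Theorems 1 and 2 give $I_1\le8/n$, so (2) gives $L_{\mathcal D}\le\hat L+4/\sqrt n$. Both claims hold with $C_1=8C_0+4$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 2.** For $\gamma\in\mathbb R$, consider $\gamma\sum_j(-1)^{S_j}w_j-\frac{\gamma^2}2\sum_jw_j^2$. If $S_u$ is replaced by an independent copy, the exponential of this quantity has mean at most one, because $\cosh s\le e^{s^2/2}$. By the Donsker–Varadhan formula, its mean under the true law is at most $I(V,O;S_u)=I(V;S_u\mid O)$. Optimizing over $\gamma$ gives (5). Applying (5) for each value of $O$ and averaging gives (6). ∎

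Each lower bound is proved on average over a random distribution $\mathcal D_\theta$, and hence holds for some $\theta$. We always include $\theta$ and $\tilde Z$ in $O$. Since the labels are binary, the prediction at an entry of $\tilde Z$ is determined by that entry and its loss.

**The distributions for Theorems 4 and 6.** Within each cell, choose $M$ disjoint *blocks* of $r$ points each. Let $X$ be uniform on these $dMr$ points, and let $c(X)$ be its block. Let $\mathbb E[Y\mid X,\theta]=\theta_{c(X)}$, where the $\theta_c$ are independent with density proportional to $(1-s^2)^{k-1}$ on $(-1,1)$. The collision probability is $1/(dMr)$. With $v=1/(2k+1)$, we have
$$\mathbb E\theta_c^2=v,\qquad \mathbb E\theta_c^4=\frac3{(2k+1)(2k+3)}\le3v^2.$$
We use two choices of parameters.

- *Choice I:* $M=1$, $v=48\varepsilon^2$, and $r\ge1/\kappa$. Since $v\le1/3$, we have $2k\ge2/(3v)=1/(72\varepsilon^2)$.
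- *Choice II:* $M=\lfloor1/(144\varepsilon^2)\rfloor$, $k=1$, and $r=1$. Here $M\ge1/(288\varepsilon^2)$, so $\mathcal D_\theta\in\mathcal P_\kappa$ whenever $\kappa\ge288\varepsilon^2/d$.

Both choices satisfy $v/M\ge48\varepsilon^2$ and $2kM\ge1/(144\varepsilon^2)$. Let $\bar f_c$ be the mean of $f$ on block $c$, and set
$$\beta_j=\mathbb E\big[\bar f_{c(X_j)}(Y_j-\theta_{c(X_j)})\big],\qquad \bar\beta=\frac1n\sum_j\beta_j.$$

**Lemma 4.** *For either choice, a learner with excess loss at most $\varepsilon$ on every $\mathcal D_\theta$ has $\bar\beta\ge d/(72\varepsilon n)$.*

*Proof.* Let $\bar\theta$ be the mean of the $M$ parameters in one cell. Then $\mathbb E\bar\theta^2=v/M$ and $\mathbb E\bar\theta^4\le3(v/M)^2$. By Hölder's inequality,
$$\mathbb E|\bar\theta|\ge\frac{(\mathbb E\bar\theta^2)^{3/2}}{(\mathbb E\bar\theta^4)^{1/2}}\ge\sqrt{\frac v{3M}}\ge4\varepsilon.$$
The best cellwise constant classifier therefore has average loss at most $1/2-2\varepsilon$. The population loss of $f$ is $1/2-\sum_c\theta_c\bar f_c/(2dM)$. Accuracy gives $\sum_c\mathbb E[\theta_c\bar f_c]\ge2\varepsilon dM$.

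We now use the Beta fingerprinting identity of [17], which can be derived as follows. If $n_c$ training examples fall in block $c$, the posterior mean of $\theta_c$ given the training set and $R$ is $\sum_{j:c(X_j)=c}Y_j/(n_c+2k)$. Hence $\sum_{j:c(X_j)=c}(Y_j-\theta_c)$ and $2k\theta_c$ have the same posterior mean. Multiplying by $\bar f_c$ and summing over $c$, we obtain
$$\sum_j\beta_j=2k\sum_c\mathbb E[\theta_c\bar f_c]\ge2\varepsilon d\cdot2kM\ge\frac d{72\varepsilon}.\qquad∎$$

**Proof of Theorem 4.** We use Choice I, so there are $d$ blocks.

First let $m=1$. For $z=(x,y)$ and $z'=(x',y')$, define
$$g(z,z')=f(x')\,1\{c(x)=c(x')\}\,(y-\theta_{c(x)}),$$
and let
$$w_i=g(\tilde Z_{i,0},\tilde Z_{i,1})-g(\tilde Z_{i,1},\tilde Z_{i,0}).\tag{9}$$
This is a function of $(\lambda_i,\tilde Z,\theta)$, and $(-1)^{S_i}w_i=g(Z_i,Z_i')-g(Z_i',Z_i)$. The first term has mean $\beta_i/d$. The second has mean zero, since $Y_i'$ has conditional mean $\theta_{c(X_i')}$ given $\theta$, $X_i'$, the training set, and $R$. Each term has second moment at most $1/d$, so $\mathbb Ew_i^2\le4/d$. By (5) and Jensen's inequality, $\mathbb E_\theta I_1\ge\bar\beta^2/(8d)$.

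Now let $m\ge2$ and fix $U=u$. Let $u'$ consist of its first $\lceil m/2\rceil$ indices and $u''$ of the others. For each block $c$, let $\psi_c=f(X_l')$ for the first $l\in u''$ with $c(X'_l)=c$, and let $\psi_c=0$ if there is no such $l$. Since $|u''|\ge m/3$, the probability that such an $l$ exists is
$$q=1-(1-1/d)^{|u''|}\ge(1-e^{-1})\min\{1,|u''|/d\}\ge\frac{\min\{m,d\}}{5d}.$$

Put $h(x,y)=\psi_{c(x)}(y-\theta_{c(x)})$ and $w_j=h(\tilde Z_{j,0})-h(\tilde Z_{j,1})$ for $j\in u'$. These are functions of $\lambda_u$ and $O=(\theta,\tilde Z,S_{u''})$. Given $\theta$, the training set, $R$, and $Z_j'$, the variable $\psi_c$ has mean $q\bar f_c$ and second moment $q$. Consequently,
$$\mathbb Eh(Z_j)=q\beta_j,\qquad \mathbb Eh(Z_j')=0,\qquad \mathbb Ew_j^2\le4q.$$
By the chain rule and (5),
$$I(\lambda_u;S_u\mid\tilde Z,\theta)\ge I(\lambda_u;S_{u'}\mid O)\ge\frac{q}{8|u'|}\Big(\sum_{j\in u'}\beta_j\Big)^2.$$
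Averaging over $U$ and using Jensen's inequality gives
$$\mathbb E_\theta I_m\ge\frac{q|u'|\bar\beta^2}8\ge\frac{m\min\{m,d\}}{80d}\,\bar\beta^2.$$
The last bound also holds for $m=1$, by the first part. Lemma 4 and $80\cdot72^2<10^6$ complete the proof. ∎

**Proof of Theorem 5.** We use the score-function form of fingerprinting [23]. Let $X$ be a uniform point of $\{\pm1\}^d$ multiplied by an independent uniform integer in $\{1,\dots,r\}$, where $r\ge1/\kappa$. Let $\phi(X)$ be its vector of signs, and let
$$\Pr(Y=y\mid X,\theta)\propto e^{y\langle\theta,\phi(X)\rangle},\qquad \theta\sim\mathcal N\Big(0,\frac{a^2}d\,\mathrm{Id}\Big),\qquad a=6\varepsilon\le\frac12.$$
Then $\mathcal D_\theta\in\mathcal P_\kappa$, and its Bayes classifier lies in $\mathcal F$.

For a test input $X'$, the variable $G=\langle\theta,\phi(X')\rangle$ has law $\mathcal N(0,a^2)$. Accuracy gives $\mathbb E[f(X')\tanh G]\ge\mathbb E|\tanh G|-2\varepsilon$. Since $|s-\tanh s|\le|s|^3/3$,
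$$\mathbb E[f(X')G]\ge\mathbb E|G|-\tfrac23\mathbb E|G|^3-2\varepsilon=\sqrt{2/\pi}\,\big(a-\tfrac43a^3\big)-2\varepsilon\ge\varepsilon.$$

Let $\xi_j=Y_j-\tanh\langle\theta,\phi(X_j)\rangle$ and $A_j=\langle\phi(X_j),\phi(X')\rangle$. For fixed $x'$, the gradient of $\theta\mapsto\mathbb E[f(x')\mid\theta]$ is $\sum_j\mathbb E[f(x')\xi_j\phi(X_j)\mid\theta]$, which is bounded. Gaussian integration by parts yields
$$\sum_j\mathbb E[f(X')\xi_jA_j]=\frac d{a^2}\,\mathbb E[f(X')G]\ge\frac d{36\varepsilon}.$$

Set $T=144\varepsilon\sqrt n$. Given $\theta$ and the inputs, the $\xi_j$ are independent and centered, with variance at most one. Moreover, $\mathbb EA_j^4\le3d^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[f(X')\sum_j\xi_jA_j1\{|A_j|>T\}\Big]\le\frac{\sqrt{3n}\,d}T\le\frac d{72\varepsilon}.$$

Define
$$g(z,z')=f(x')\,\big(y-\tanh\langle\theta,\phi(x)\rangle\big)\,\langle\phi(x),\phi(x')\rangle\,1\{|\langle\phi(x),\phi(x')\rangle|\le T\}.$$
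The last two inequalities give $\sum_j\mathbb Eg(Z_j,Z_j')\ge d/(72\varepsilon)$, while $\mathbb Eg(Z_j',Z_j)=0$. With $w_j$ as in (9), we have $|w_j|\le4T$. Applying (6) with $O=(\theta,\tilde Z)$ gives
$$\mathbb E_\theta\Gamma\ge\frac{d}{72\varepsilon n\cdot4T}=\frac{d}{41472\,\varepsilon^2n^{3/2}}.$$
Taking $O=(\theta,\tilde Z,R)$ gives the same bound for $\Gamma^R$. ∎

**Proof of Theorem 6.** We use Choice II in case (a) and Choice I in case (b). In both cases, $f$ is constant on each block, so that $\bar f_{c(x)}=f(x)$.

Let $h(x,y)=f(x)(y-\theta_{c(x)})$ and $w_i=h(\tilde Z_{i,0})-h(\tilde Z_{i,1})$. Then
$$\mathbb E(-1)^{S_i}w_i=\beta_i,\qquad \mathbb Ew_i^2\le4,\qquad |w_i|\le4.$$
Lemma 2 gives $\mathbb E_\theta I_1\ge\bar\beta^2/8$, and shows that $\mathbb E_\theta\Gamma$ and $\mathbb E_\theta\Gamma^R$ are at least $\bar\beta/4$. The claims follow from Lemma 4, $I_m\ge mI_1$, and $8\cdot72^2<10^5$. ∎

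### A.3 Proofs for Section 4

**Proof of Theorem 7.** The lower bounds are Theorems 4 and 6. For the upper bounds, let $K_0=3C_1$.

Suppose first that $\kappa\le\varepsilon^2/(K_0^2d)$. Use the out-of-bag version of halved ERM with $\rho=4C_1^2d/(\varepsilon^2n)\le4/9$. By (4), its excess loss is at most $\varepsilon/3+\varepsilon/2$. By Theorem 2,
$$I_m\le\frac{16\rho m^2}n=64C_1^2\,\frac{d}{\varepsilon^2n^2}\,m^2.$$
This holds for every class of VC dimension $d$, and settles the first case for $m\le d$.

It remains to give a learner for $\mathcal F_d$ that has excess loss at most $\varepsilon$ and $I_m=O(md^2/(\varepsilon n)^2)$ on every distribution. Let $\rho=d/(\varepsilon^2n)\le1/2$. Independently for each cell $c$, keep each example with probability $\rho$. Let $\hat\mu_c$ be the sum of the kept labels in that cell, divided by $\rho n$, and predict $V_c=\operatorname{sign}\hat\mu_c$ on the cell, with $\operatorname{sign}0=1$.

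If the cell has probability $p_c$, then $\hat\mu_c$ has mean $\mu_c=\mathbb E[Y1\{X\in c\}]$ and variance at most $p_c/(\rho n)$. A wrong sign costs $|\mu_c|$, and it can occur only if $|\hat\mu_c-\mu_c|\ge|\mu_c|$. The excess loss is therefore at most
$$\sum_c\mathbb E|\hat\mu_c-\mu_c|\le\sum_c\sqrt{\frac{p_c}{\rho n}}\le\sqrt{\frac d{\rho n}}=\varepsilon.$$

Let $P_c$ be the law of $V_c$ given the data, and $P_c^{-i}$ its law when example $i$ is not kept. Lemma 1 and exchangeability give $\mathbb EH^2(P_c,P_c^{-i})\le\tau/n$. Applying Lemma 3 to $V_1,\dots,V_d$, we conclude that
$$I_m\le\frac{4\tau md}n\le8\,\frac{d}{\varepsilon^2n^2}\,md.\qquad∎$$
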